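# Prize Collecting Forests in Polylogarithmic Depth without Submodular Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prize collecting forest problem of Sharma, Swamy, and Williamson, one buys edges of a weighted undirected graph with $n$ vertices and $m$ edges, and pays a penalty for the family of cuts that remain uncrossed. The penalty is monotone and submodular, depends only on the partition that the family induces, and is given by a value oracle. The best published ratio is 2. It is obtained by repeated submodular function minimization, a task that requires polynomially many rounds of oracle queries.

We give a randomized $(2+\epsilon)$-approximation that makes $\tilde O(n)$ queries in $\tilde O(1)$ rounds, where $\tilde O$ hides factors polynomial in $\log n$ and $1/\epsilon$. Outside the oracle, it has $\tilde O(m+n)$ work and $\tilde O(1)$ depth. For fixed $\epsilon$, the number of queries is optimal up to a polylogarithmic factor.

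For the prize collecting generalized Steiner forest problem, where the penalties are listed explicitly, we obtain a deterministic $(2+\epsilon)$-approximation with nearly linear work and polylogarithmic depth. To the best of our knowledge, no constant ratio was known in polylogarithmic depth even for the prize collecting Steiner tree problem.

**Keywords:** Approximation algorithms, prize collecting Steiner forest problem, submodular penalties, parallel algorithms, local ratio.

## 1 Introduction

Prize collecting algorithms grow clusters of vertices until it becomes cheaper to give up on them and pay a penalty. When penalties are shared between clusters, deciding when to give up is a submodular minimization problem. Gutner [11] showed that the local ratio method avoids this problem for one explicit class of penalties, with a ratio close to 3. We show that exact minimization can be avoided in the whole model of Sharma, Swamy, and Williamson [20], with ratio $2+\epsilon$. As a result, the number of adaptive rounds drops from polynomial to polylogarithmic.

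The main example is the prize collecting generalized Steiner forest (PCGSF) problem. We are given a graph $G=(V,E)$ with positive edge weights $w$, and vertex sets $T_1,\dots,T_k$ with penalties $p(T_i)$. A forest pays its weight, plus the penalty of every $T_i$ that does not lie in one of its components. The prize collecting Steiner forest problem is the case of pairs, and the prize collecting Steiner tree problem is the case of pairs with a common root.

The prize collecting forest (PCF) problem of [20], defined in Section 3, is more general. For instance, the penalty may be any monotone submodular function of the collection of disconnected sets $T_i$.

**Previous Results.** Goemans and Williamson [9] gave 2-approximations for Steiner forest and for prize collecting Steiner tree. Hajiaghayi and Jain [12] obtained a primal-dual 3-approximation and an LP rounding 2.54-approximation for prize collecting Steiner forest. Sharma et al. [20] extended both ratios to the PCF problem, and their primal-dual algorithm minimizes submodular functions to determine each step. Gutner [11], extending Bar-Yehuda [6], gave a local ratio $(3-\frac4n)$-approximation for the PCGSF problem that needs no such minimization.

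Ahmadi, Gholami, Hajiaghayi, Jabbarzade, and Mahdavi reached ratio 2 for prize collecting Steiner forest [1], and then for the PCF problem [3], by calling the primal-dual algorithms recursively. These are the best published ratios for the two problems. Sequential ratios below 2 are known for prize collecting Steiner tree [2] and for Steiner forest [4,10].

For forests without penalties, Lenzen and Patt-Shamir [15] gave distributed $(2+\epsilon)$-approximations. Coupette, Montaseri, and Lenzen [8] obtained this ratio with nearly linear work and polylogarithmic depth.

Penalties introduce a different obstacle. Chakrabarty, Chen, and Khanna [7] proved that minimizing a submodular function on $n$ elements with polynomially many queries takes $\tilde\Omega(n^{1/3})$ rounds. Approximate minimization is possible with nearly linearly many queries [5]. However, that algorithm is sequential, and its error is proportional to the range of the function, which in our setting can be much larger than the optimum.

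**Our Results.** The main result (Theorem 2) is a randomized $(2+\epsilon)$-approximation for the PCF problem that makes $\tilde O(n)$ oracle queries in $\tilde O(1)$ rounds. Apart from the oracle, it has $\tilde O(m+n)$ work and $\tilde O(1)$ depth. Any 3-approximation needs $\Omega(n/\log n)$ queries (Lemma 7). For the PCGSF problem, we obtain the same ratio deterministically, with nearly linear total work and polylogarithmic depth (Theorem 3).

The proof has three parts.

- We solve the problem on a star, up to a small additive error, in polylogarithmically many rounds. Elements are sampled with probability inversely proportional to their marginal penalty, an idea of Pitt [18] and of Koufogiannakis and Young [14]. We show that many elements can be sampled at once. The outcome serves as a bounded gradient for online gradient descent [21], however large the penalties are.
- We grow clusters in phases of geometrically increasing radius, as in [15,8], and solve one star problem after each phase. The dual solution that results is infeasible, but submodularity shows that its total violation is small.
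- We use the recursion of Ahmadi et al. [1,3]; Lemma 6 is their argument with error terms added. We show that the recursion converges geometrically, so $O(\log(1/\epsilon))$ levels suffice.

Throughout, $0<\epsilon\le1$, and $\tilde O$ hides factors polynomial in $1/\epsilon$ and the logarithm of the input size. We work on a CRCW PRAM with unit cost arithmetic and, for randomized algorithms, biased coins. A *round* is a batch of queries that depend only on the answers to earlier batches.

## 2 The Prize Collecting Star Problem

On a star, a solution either buys the edge of a leaf or places that leaf in the penalized set.

**Definition 1.** *An instance of the **star problem** consists of a set $N$, a monotone submodular function $h$ on $N$ with $h(\emptyset)=0$, and positive weights $c_i$ for $i\in N$. The goal is to find $P\subseteq N$ minimizing*
$$\mathrm{val}(P)=h(P)+c(N\setminus P).$$

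Every submodular function becomes monotone after a large enough modular function is added, and suitable weights can be found in one round. The lower bound of [7] therefore applies to exact solutions of the star problem.

We allow an additive error of $\zeta C$, where $C=c(N)$ and $0<\zeta<1$. Let $\nu=|N|$ and $\kappa=\lceil12/\zeta\rceil$. Let $M$ be the least positive integer with $M\ge\kappa^2(1+\ln(\nu M))$, so that $M=O(\kappa^2\log(\kappa\nu))$. Put $\alpha_i=\kappa c_i/M$. An element $i$ is *eligible* if $h(\{i\})\le C$ and $c_i\ge C/(\kappa\nu)$.

**Definition 2.** *Let $x\in[0,1]^N$ vanish on the elements that are not eligible, and let $X_\ell=\{i: x_i\ge\ell/\kappa\}$. A **sweep** of $x$ starts with $B=\emptyset$ and $g=0\in\mathbb R^N$. It runs stages $\ell=\kappa,\dots,1$, each consisting of $M$ steps. In a step of stage $\ell$, the **candidates** are the elements of $X_\ell\setminus X_{\ell+1}$ that are not in $B$, and the following is done.*

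- *For every candidate $i$, let $h_i=h(B\cup\{i\})-h(B)$ and $q_i=\min\{1,\alpha_i/h_i\}$, with $q_i=1$ if $h_i=0$. Increase $g_i$ by $q_ih_i$.*
- *Every candidate $i$ then joins $B$ independently with probability $q_i$.*

*The set $B$ at the end of stage $\ell$ is denoted by $B_\ell$.*

A step takes one round. An element is a candidate in at most $M$ steps, so $0\le g_i\le\kappa c_i$. The next two lemmas show that, in expectation, the final vector $g$ pays for the sets $B_\ell$ and is nearly a lower bound on $h$.

**Lemma 1.** *For $1\le\ell\le\kappa$,*
$$\mathbb E[\mathrm{val}(B_\ell)]\le\left(1+\tfrac1\kappa\right)\mathbb E\big[g(X_\ell)+c(N\setminus X_\ell)\big].$$

*Proof.* By submodularity, the expected increase of $h(B)$ in a step is at most $\sum_i q_ih_i$, which is the total increase of $g$. The candidates of stages $\kappa,\dots,\ell$ lie in $X_\ell$. Hence $\mathbb E[h(B_\ell)]\le\mathbb E[g(X_\ell)]$.

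An element $i\in X_\ell\setminus B_\ell$ had $q_i<1$ in all of its $M$ steps, so $g_i=M\alpha_i=\kappa c_i$. Thus $c(X_\ell\setminus B_\ell)\le g(X_\ell)/\kappa$. Adding the two bounds and $c(N\setminus X_\ell)$ proves the lemma. □

**Lemma 2.** *For every fixed $P\subseteq N$, we have $\mathbb E[g(P)]\le h(P)+C/\kappa$.*

*Proof.* Consider a step that starts with $B$ and adds a set $R$. For a candidate $i$, let $h_i'$ be its marginal value with respect to $(B\cup R)\setminus\{i\}$.

Order the elements of $P$ that ever join $B$ by the step in which they join, breaking ties arbitrarily. When $i$ joins, all its predecessors lie in $(B\cup R)\setminus\{i\}$. So $h_i'$ is at most the marginal value of $i$ with respect to its predecessors, and
$$\sum_{\text{steps}}\ \sum_{i\in P\cap R}h_i'\le h(P).$$
Given the earlier steps, $h_i'$ is independent of the event $i\in R$. Therefore
$$\mathbb E\Big[\sum_{\text{steps}}\ \sum_{\text{candidates } i\in P}q_ih_i'\Big]\le h(P).$$

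Since $g_i$ is the sum of the terms $q_ih_i$, it remains to bound the sum of $q_i(h_i-h_i')$ for each eligible $i$. If $i$ remains a candidate after a step, then its next value of $h_i$ is its current value of $h_i'$. The intervals $[h_i',h_i]$ of its successive steps therefore have disjoint interiors and lie in $[0,C]$. On such an interval, $q_i\le\min\{1,\alpha_i/z\}$ at every point $z$. Using $C/(\nu M)\le\alpha_i\le C$, we get
$$\sum_{\text{steps}}q_i(h_i-h_i')\le\int_0^C\min\{1,\alpha_i/z\}\,dz\le\alpha_i\big(1+\ln(\nu M)\big)\le\frac{c_i}{\kappa}.$$
Summing over $i$ completes the proof. □

**Algorithm 1.** $Star(N,h,c,\zeta)$

*Output:* A set $P\subseteq N$

1. Find the eligible elements and set $x\leftarrow0$.
2. Repeat $\kappa^4$ times:
   - Perform a sweep of $x$, obtaining $g$ and $B_1,\dots,B_\kappa$.
   - For every eligible $i$, replace $x_i$ by the point of $[0,1]$ nearest to $x_i-\kappa^{-3}(g_i/c_i-1)$.
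3. Return a set of least value among all the sets $B_\ell$ that were obtained.

**Theorem 1.** *With probability at least $\frac12$, Algorithm 1 returns a set whose value exceeds the minimum by at most $\zeta C$. It takes $O(\zeta^{-7}\log(2\nu/\zeta))$ rounds, each with $O(\nu)$ queries, $O(\nu)$ further work, and logarithmic depth.*

*Proof.* There are $\kappa^5M$ steps in all, which gives the resource bounds.

Let $\mu$ be the minimum value. Since $\mu\le\mathrm{val}(\emptyset)=C$, a minimizer contains no element with $h(\{i\})>C$. Its set $P$ of eligible elements therefore satisfies $\mathrm{val}(P)\le\mu+C/\kappa$. Let $x^*$ be the indicator vector of $P$.

Denote the vectors of iteration $t$ by $x^t$ and $g^t$, and put $z_i^t=g_i^t/c_i-1$. Then $|z_i^t|\le\kappa$, and for eligible $i$ the update gives
$$(x_i^{t+1}-x_i^*)^2\le(x_i^t-x_i^*)^2-2\kappa^{-3}z_i^t(x_i^t-x_i^*)+\kappa^{-4}.$$
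Summing over $t$ yields $\sum_t z_i^t(x_i^t-x_i^*)\le\kappa^3$. This also holds for the other elements, where $x_i^t=x_i^*=0$.

Define $\lambda(x,g)=\sum_i\big(g_ix_i+c_i(1-x_i)\big)$. Multiply the last bound by $c_i/\kappa^4$, sum over $i$, and apply Lemma 2 to each sweep conditioned on its input. This gives
$$\kappa^{-4}\sum_t\mathbb E[\lambda(x^t,g^t)]\le\kappa^{-4}\sum_t\mathbb E[\lambda(x^*,g^t)]+\frac C\kappa\le\mu+\frac{3C}\kappa.$$

The fraction of indices $\ell\in\{1,\dots,\kappa\}$ with $i\in X_\ell$ lies between $x_i-1/\kappa$ and $x_i$. Hence the average over $\ell$ of $g(X_\ell)+c(N\setminus X_\ell)$ is at most $\lambda(x,g)+C/\kappa$. By Lemma 1, the expected value of the returned set is at most
$$\left(1+\frac1\kappa\right)\left(\mu+\frac{4C}\kappa\right)\le\mu+\frac{6C}\kappa\le\mu+\frac{\zeta C}2.$$
Its excess over $\mu$ is nonnegative, so Markov's inequality finishes the proof. □

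Taking the best of $t$ independent runs, performed in parallel, reduces the failure probability to $2^{-t}$.

## 3 The Prize Collecting Forest Problem

We begin with the definition of the problem.

**Definition 3.** *An **algebra** is a family of subsets of $V$ that contains $\emptyset$ and is closed under union and complement. Its minimal nonempty members, called **atoms**, partition $V$. The smallest algebra containing a family $\mathcal S$ is denoted by $\langle\mathcal S\rangle$. A set $S$ **splits** a set $T$ if both $T\cap S$ and $T\setminus S$ are nonempty.*

Two vertices $u,v$ lie in the same atom of $\langle\mathcal S\rangle$ exactly when no member of $\mathcal S$ splits $\{u,v\}$. A set belongs to an algebra exactly when it splits no atom.

We write $\partial S$ for the set of edges with exactly one endpoint in $S$. For $F\subseteq E$, the uncrossed sets $\mathcal U(F)=\{S:\partial S\cap F=\emptyset\}$ form an algebra, whose atoms are the components of $(V,F)$.

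**Definition 4.** *A **penalty function** is a monotone submodular function $\pi$ on families of subsets of $V$ such that $\pi(\emptyset)=0$ and $\pi(\langle\mathcal S\rangle)=\pi(\mathcal S)$ for all $\mathcal S$. Given a simple graph with $n\ge2$ vertices, positive edge weights $w$, and a value oracle for $\pi$, the **PCF problem** asks for a forest $F$ minimizing*
$$\mathrm{cost}(F)=w(F)+\pi(\mathcal U(F)).$$
*The minimum is denoted by $\mathrm{OPT}(\pi)$.*

This is the model of [20,3]. Their union and complement axioms give the closure condition, and sets without a connectivity requirement, among them $\emptyset$ and $V$, have penalty zero. For the PCGSF problem, $\pi(\mathcal S)$ is the total penalty of the sets $T_i$ that are split by a member of $\mathcal S$.

**Definition 5.** *The **residual penalty** after paying for a family $Q$ is $\pi_Q(\mathcal S)=\pi(\mathcal S\cup Q)-\pi(Q)$.*

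This is again a penalty function. It satisfies $\pi_Q\le\pi$ and $(\pi_R)_Q=\pi_{R\cup Q}$.

We use the parameters
$$\delta=\frac{\epsilon}{140},\qquad r_1=\lceil2/\delta\rceil,\qquad r_{i+1}=\lfloor(1+\delta)r_i\rfloor,\qquad W=\lceil4n^2r_1/\delta\rceil.$$
Let $L$ be the first index with $r_L\ge nW$, and put $\zeta=\delta/L$. Since $r_{i+1}\ge(1+\delta/2)r_i$, we have $L=\tilde O(1)$.

For now, assume that $G$ is connected and that its weights are integers in $[1,W]$. The following procedure reduces the weights in phases, in the manner of a local ratio algorithm.

**Algorithm 2.** $Grow(G,w,\pi)$

*Output:* A forest $F$ and a family $Q$

Set $w_1\leftarrow w$, $H\leftarrow\emptyset$, and $Q_1\leftarrow\emptyset$. Every vertex set $K$ starts with credit $c(K)=0$. For $i=1,2,\dots$, perform phase $i$:

1. Call the components of $(V,H)$ the *clusters* of the phase. A cluster is *active* if it is not in $\langle Q_i\rangle$. If none is active, leave the loop.
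2. Let $d(v)$ be the $w_i$-distance from $v$ to the nearest active cluster. With the clusters contracted, compute a spanning forest rooted at the active clusters in which the root path of every $v$ has length $\tilde d(v)\le(1+\delta)d(v)$.
3. Set $\rho(v)\leftarrow\max\{0,r_i-\tilde d(v)\}$ and $w_{i+1}(uv)\leftarrow\max\{0,w_i(uv)-\rho(u)-\rho(v)\}$.
4. Add to $H$ the root paths of all $v$ with $\rho(v)>0$. Then extend $H$ to a maximal forest of $\{e:w_{i+1}(e)=0\}$.
5. Add $r_i/(1+\delta)$ to the credit of every component of $(V,H)$ that is not in $\langle Q_i\rangle$.
6. Let $N$ be the family of all sets with positive credit. Set $Q_{i+1}\leftarrow Q_i\cup Star(N,\pi_{Q_i},c,\zeta)$, where the call returns $\emptyset$ if $N$ is empty.

Let $Q$ be the last family $Q_i$. Let $F$ be the union of the paths in $H$ that join two vertices of the same atom of $\langle Q\rangle$. Return $(F,Q)$.

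The root paths added in Step 4 have $w_{i+1}$-weight zero. Indeed, an edge from a parent $u$ to a child $v$ with $\tilde d(v)<r_i$ has $w_i$-weight $\tilde d(v)-\tilde d(u)<\rho(u)$. If phase $L$ is reached, then $\rho(v)\ge W$ for every $v$, and $V$ becomes a single inactive cluster. So at most $L$ phases are completed. At the end every component of $H$ is in $\langle Q\rangle$. Hence $F$ connects every atom, and
$$\mathcal U(F)\subseteq\langle Q\rangle. \tag{1}$$

In Lemmas 3–6 we assume that every call to $Star$ meets the error bound of Theorem 1. Let $a_i$ be the number of active clusters of phase $i$, and let $b_i$ be the number of sets credited in that phase. Every credited set contains an active cluster, so $a_{i+1}\le b_i\le a_i$. The total credit is $Y=\sum_ir_ib_i/(1+\delta)$. Since $r_{i+1}\le(1+\delta)r_i$,
$$\sum_ir_ia_i\le nr_1+(1+\delta)\sum_ir_ia_{i+1}\qquad\text{and}\qquad\sum_ir_ia_{i+1}\le(1+\delta)Y. \tag{2}$$

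For the analysis, we turn the credits into a dual solution $y$. If $K$ is credited in phase $i$, spread that credit with density one over the sets
$$S_{K,s}=\{v\in K:d(v)\le s\},\qquad 0\le s<r_i/(1+\delta),$$
where $d$ is the exact distance of that phase. Let $y_S$ be the total mass that a set $S$ receives in all phases, so that $\sum_Sy_S=Y$. The difference $K\setminus S_{K,s}$ is a union of inactive clusters of phase $i$. Therefore
$$S_{K,s}\in\mathcal A\iff K\in\mathcal A\qquad\text{for every algebra }\mathcal A\supseteq Q_i. \tag{3}$$

The first two lemmas compare $y$ with the edge weights.

**Lemma 3.** *Every edge $e$ satisfies $\sum_{S:e\in\partial S}y_S\le w(e)$.*

*Proof.* We show that the load placed on $e=uv$ in phase $i$ is at most
$$w_i(e)-w_{i+1}(e)=\min\{w_i(e),\rho(u)+\rho(v)\}.$$
Put $\sigma(v)=\max\{0,r_i/(1+\delta)-d(v)\}$. Since $\tilde d\le(1+\delta)d$, we have $\sigma\le\rho$.

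If $u$ and $v$ end the phase in the same component, the load is at most $|\sigma(u)-\sigma(v)|$. This is bounded by both $w_i(e)$ and $\rho(u)+\rho(v)$. Otherwise $w_{i+1}(e)>0$, so the minimum equals $\rho(u)+\rho(v)$, while the load is at most $\sigma(u)+\sigma(v)$. □

**Lemma 4.** *The returned forest satisfies $w(F)\le2nr_1+2(1+\delta)^2Y$.*

*Proof.* All edges of $F$ have final weight zero. By (2), it suffices to show that phase $i$ reduces the weight of $F$ by at most $2r_ia_i$.

Contract the clusters of phase $i$ in the final forest $H$. Each cluster is a subtree of $w_i$-weight zero, so the result is a forest. Every remaining edge of $F$ lies on a path of $F$ between two vertices that belong to the same atom of $\langle Q\rangle$ and to different clusters. Both clusters split this atom, and so both are active.

The *cell* of an active cluster is the part of its tree in Step 2 on which $\rho>0$. By Step 4, the cells are disjoint subtrees of the contracted forest, and each contains exactly one active cluster. Contract the cells too, and let $\hat F$ be what remains of $F$. Every leaf of the forest $\hat F$ is a cell, so the degrees of the cells in $\hat F$ sum to at most $2a_i$. Call $(e,u)$ a *port* if $e\in\hat F$ and $u$ is an endpoint of $e$ that lies in a cell. There are at most $2a_i$ ports.

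Since $\rho$ vanishes outside the cells, the weight of $\hat F$ drops by at most $\sum_{(e,u)}\rho(u)$, where the sum is over the ports. A path between active clusters meets a cell in a subpath, each end of which is the root or a port. Thus every edge of $F$ inside a cell lies on the root path of a port, and these edges have total $w_i$-weight at most $\sum_{(e,u)}\tilde d(u)$. Finally, $\rho(u)+\tilde d(u)=r_i$ at every port. □

The next lemma compares $y$ with the penalties. Step 6 examines only extensions of $Q_i$, and it does so after the credit has been given. Even so, $y$ nearly satisfies the penalty constraint of every algebra. Put $\Delta=nr_1+2\delta Y$.

**Lemma 5.** *We have $\pi(Q)\le y(\langle Q\rangle)+\delta Y$. Moreover, $y(\mathcal A)\le\pi(\mathcal A)+\Delta$ for every algebra $\mathcal A$.*

*Proof.* Let $f_i(\mathcal A)$ be $\pi(\mathcal A)$ minus the mass that the members of $\mathcal A$ receive in phases $1,\dots,i$. Definition 4 and the nonnegativity of the masses give, for any two algebras,
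$$f_i(\mathcal A)+f_i(\mathcal B)\ge f_i(\mathcal A\cap\mathcal B)+f_i(\langle\mathcal A\cup\mathcal B\rangle). \tag{4}$$

Write $\mathcal Q_i=\langle Q_i\rangle$, and let $N$, $c$, and the returned set $P$ refer to Step 6 of phase $i$. For an algebra $\mathcal A\supseteq Q_i$, property (3) applies to all phases up to $i$, so $f_i(\mathcal A)=\pi(\mathcal A)-c(N\cap\mathcal A)$. Comparing $P$ with $N\cap\mathcal A$, and using $c(N)\le Y$, we obtain
$$f_i(\mathcal Q_{i+1})\le\pi(Q_i\cup P)-c(P)\le f_i(\mathcal A)+\zeta Y\qquad\text{for all }\mathcal A\supseteq Q_i. \tag{5}$$
The choice $\mathcal A=\mathcal Q_i$ gives $f_i(\mathcal Q_{i+1})\le f_{i-1}(\mathcal Q_i)+\zeta Y$. As $f_0(\mathcal Q_1)=0$ and $L\zeta=\delta$, the first claim follows.

Now let $\mathcal A$ be any algebra. Apply (4) with $\mathcal B=\mathcal Q_{i+1}$, and apply (5) to $\langle\mathcal A\cup\mathcal Q_{i+1}\rangle$. This gives
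$$f_i(\mathcal A)\ge f_i(\mathcal A\cap\mathcal Q_{i+1})-\zeta Y.$$
Exactly $b_i-a_{i+1}$ of the sets credited in phase $i$ belong to $\mathcal Q_{i+1}$. By (3), the mass that phase $i$ places on $\mathcal Q_{i+1}$ is $o_i=r_i(b_i-a_{i+1})/(1+\delta)$. Consequently, with minima taken over all algebras,
$$\min f_i\ge\min f_{i-1}-o_i-\zeta Y.$$
By $b_i\le a_i$ and (2), we have $\sum_io_i\le nr_1+\delta Y$. Since $\min f_0=0$, the second claim follows. □

The following lemma adapts the argument of Ahmadi et al. [1,3]. If $y(\langle Q\rangle)$ is large, then either $Y$ or the residual optimum is well below the optimum.

**Lemma 6.** *We have $Y\le\mathrm{OPT}(\pi)+\Delta$ and*
$$\mathrm{OPT}(\pi_Q)+Y+y(\langle Q\rangle)\le2\,\mathrm{OPT}(\pi)+2\Delta.$$

*Proof.* Let $F^*$ be an optimal forest, $\mathcal U=\mathcal U(F^*)$, and $\mathcal Q=\langle Q\rangle$. Write $y(\mathcal Q)=Y_0+Y_1+Y_2$, according to whether a set is crossed by zero, one, or at least two edges of $F^*$. By Lemmas 3 and 5,
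$$\mathrm{OPT}(\pi)\ge\sum_Sy_S|\partial S\cap F^*|+y(\mathcal U)-\Delta\ge Y+Y_2-\Delta. \tag{6}$$
This proves the first claim.

Obtain $F'$ from $F^*$ by deleting every edge $e$ for which $\partial S\cap F^*=\{e\}$ for some $S\in\mathcal Q$. By Lemma 3, $w(F')\le w(F^*)-Y_1$.

Suppose that two vertices are connected in $F^*$ but not in $F'$. Their path contains a deleted edge, so it crosses some member of $\mathcal Q$ exactly once, and that member separates them. Hence $\mathcal U(F')\subseteq\langle\mathcal U\cup\mathcal Q\rangle$. By submodularity and Lemma 5,
$$\pi_Q(\mathcal U(F'))\le\pi(\mathcal U\cup\mathcal Q)-\pi(\mathcal Q)\le\pi(\mathcal U)-\pi(\mathcal U\cap\mathcal Q)\le\pi(\mathcal U)-Y_0+\Delta.$$
Thus $\mathrm{OPT}(\pi_Q)\le\mathrm{OPT}(\pi)-Y_0-Y_1+\Delta$. Combining this with (6) gives the second claim. □

We can now state the main algorithm. Its first two steps remove the assumptions on the graph and the weights.

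**Algorithm 3.** $PCF(G,w,\pi,\epsilon)$

*Output:* A forest $F\subseteq E$

1. For $t\in\{0\}\cup\{w(e):e\in E\}$, let $E_t=\{e:w(e)\le t\}$. Find $\Lambda=\min_t\max\{t,\pi(\mathcal U(E_t))\}$ by binary search. If $\Lambda=0$, return $\emptyset$.
2. Cap all weights at $4n\Lambda$, and make $G$ connected by adding at most $n-1$ edges of this weight. Divide the weights and $\pi$ by $\eta=\delta\Lambda/(nr_1)$, and round the weights up.
3. Set $R_1\leftarrow\emptyset$ and $J\leftarrow\lceil\log_2(9/\epsilon)\rceil$. For $j=1,\dots,J$, set $(F_j,Q)\leftarrow Grow(G,w,\pi_{R_j})$ and $R_{j+1}\leftarrow R_j\cup Q$.
4. Return the forest $F_j$ of least cost in the instance of Step 2.

For Step 2 of $Grow$ we use a theorem of Rozhoň, Grunau, Haeupler, Zuzic, and Li [19]; see also [16]. In an undirected graph with polynomially bounded integer weights, a tree that preserves all distances from a given source within a factor $1+\delta$ can be computed deterministically with $\tilde O(m+n)$ work and $\tilde O(1)$ depth. We apply it with the active clusters merged into one source. Our weights are polynomially bounded when $\epsilon\ge1/n$, and for smaller $\epsilon$ a sequential computation fits within the stated bounds.

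**Theorem 2.** *There is a randomized algorithm that finds a $(2+\epsilon)$-approximation for the PCF problem with probability at least $1-1/n$. It makes $\tilde O(n)$ oracle queries in $\tilde O(1)$ rounds. Apart from the oracle, it has $\tilde O(m+n)$ work and $\tilde O(1)$ depth.*

*Proof.* Run Algorithm 3, taking the best of $\lceil\log_2(nJL)\rceil$ parallel runs for each call to $Star$. With probability at least $1-1/n$, all calls meet their error bounds. Assume that they do.

*Scaling.* Let $\mathrm{OPT}_0$ be the original optimum, and let $\mathrm{OPT}$ be the optimum after Step 2. Taking $t$ to be the largest weight in an optimal forest, or zero if that forest is empty, shows that $\Lambda\le\mathrm{OPT}_0$. A maximal forest of $E_t$ for the minimizing $t$ shows that $\mathrm{OPT}_0\le n\Lambda$. A forest that uses a capped or added edge has weight at least $4n\Lambda$ in the original units. Hence
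$$\mathrm{OPT}_0\le\eta\,\mathrm{OPT}\le\mathrm{OPT}_0+n\eta\le(1+\delta)\mathrm{OPT}_0,$$
and in particular $nr_1\le\delta\,\mathrm{OPT}$.

A forest of cost at most $(2+\epsilon/2)\mathrm{OPT}$ costs at most $(2+\epsilon)\mathrm{OPT}_0<4n\Lambda$ in the original units. It therefore uses no capped or added edge and is a $(2+\epsilon)$-approximation for the input. It remains to show that some $F_j$ is such a forest.

*Approximation ratio.* Consider iteration $j$. Put $\pi'=\pi_{R_j}$ and $q=\pi'(Q)=\pi(R_{j+1})-\pi(R_j)$. Since $\mathrm{OPT}(\pi')\le\mathrm{OPT}$, Lemma 6 gives $Y\le(1+\delta)\mathrm{OPT}+2\delta Y$. So $Y\le2\,\mathrm{OPT}$ and $\Delta\le5\delta\,\mathrm{OPT}$. By (1) and Lemma 4,
$$\mathrm{cost}(F_j)\le2Y+\pi(R_j)+q+11\delta\,\mathrm{OPT}.$$
By Lemmas 5 and 6,
$$\mathrm{OPT}(\pi_{R_{j+1}})+Y+q\le2\,\mathrm{OPT}(\pi_{R_j})+12\delta\,\mathrm{OPT}.$$
Define $\Phi_j=2\,\mathrm{OPT}(\pi_{R_j})+\pi(R_j)$. Adding twice the second inequality to the first, and using $35\delta=\epsilon/4$, gives
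$$\mathrm{cost}(F_j)+\Phi_{j+1}\le2\Phi_j+\tfrac\epsilon4\,\mathrm{OPT}. \tag{7}$$

Suppose that $\mathrm{cost}(F_j)>(2+\epsilon/2)\mathrm{OPT}$ for all $j\le J$, and let $D_j=(2+\epsilon/4)\mathrm{OPT}-\Phi_j$. Then $D_1=\frac\epsilon4\mathrm{OPT}$, and (7) gives $D_{j+1}>2D_j$. Hence $D_{J+1}>\frac94\mathrm{OPT}$, which contradicts $\Phi_{J+1}\ge0$.

*Resources.* Steps 1 and 4 of Algorithm 3 make $O(\log n+J)$ queries, each specified by a list of components. There are at most $JL=\tilde O(1)$ phases. The sets credited in one call to $Grow$ form a laminar family, so $|N|\le2n$. Since $1/\zeta=\tilde O(1)$, Theorem 1 gives $\tilde O(n)$ queries and $\tilde O(1)$ rounds per phase. The queries of one step of a sweep consist of a common family and one additional set each. Every vertex lies in at most $JL$ credited sets, so such a batch has a description of size $\tilde O(n)$.

Besides $Star$ and the shortest path computation, we need only sorting, spanning forests, Euler tours, and range minima. All of these take nearly linear work and polylogarithmic depth deterministically [13]. The atoms of $\langle Q_i\rangle$ are found by labeling each vertex with the smallest member of $Q_i$ that contains it, if there is one. Sorting then identifies the clusters that split an atom.

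To obtain $F$, root $H$ and number its vertices in preorder. Give each vertex the smallest and the largest number in its atom. The edge above $v$ belongs to $F$ exactly when some vertex in the subtree of $v$ was given a number outside the preorder interval of that subtree. □

The last lemma shows that the number of queries cannot be reduced by more than a polylogarithmic factor.

**Lemma 7.** *An algorithm that finds a 3-approximation for the PCF problem with probability at least $\frac12$ makes $\Omega(n/\log n)$ queries in the worst case.*

*Proof.* Take a star with $n-1=10t$ leaves and unit weights. Choose a uniformly random set $R$ of $t$ leaves, and charge a penalty of $n$ for each leaf of $R$ that is separated from the center. The optimum is $t$, so a 3-approximation contains all the edges of $R$ and has at most $3t$ edges. A fixed output satisfies this with probability at most $\binom{3t}{t}/\binom{10t}{t}\le0.3^t$.

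A query has at most $n$ possible answers. Once its coins are fixed, an algorithm with $q$ queries thus has at most $n^q$ possible outputs. Hence $n^q\cdot0.3^t\ge\frac12$. □

## 4 The Prize Collecting Generalized Steiner Forest Problem

For the PCGSF problem, the residual penalty $\pi_Q$ is obtained by deleting the sets $T_i$ that are split by a member of $Q$. The star problem then becomes a weighted bipartite vertex cover problem, and no sampling is needed. Let $s=n+m+\sum_i|T_i|$ be the size of the input.

We use the theorem of Luby and Nisan [17]. For a covering linear program with nonnegative coefficients and $Z$ nonzero entries, a feasible solution within a factor $1+\zeta$ of the optimum can be computed deterministically with $O(Z)$ processors, in depth polynomial in $\log Z$ and $1/\zeta$.

**Lemma 8.** *For a PCGSF instance, the star problem in Step 6 of $Grow$ can be solved deterministically within an additive error $\zeta\,c(N)$, with $\tilde O(s)$ work and $\tilde O(1)$ depth.*

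*Proof.* Let $T$ range over the sets that have not been deleted, and consider the program
$$\min\ \sum_{K\in N}c(K)u_K+\sum_Tp(T)z_T\quad\text{subject to}\quad u_K+z_T\ge1\text{ whenever }K\text{ splits }T,\quad u,z\ge0.$$
Every vertex lies in at most $L$ members of $N$. So there are at most $L\sum_i|T_i|$ constraints, and they can be listed by sorting. The optimum of the program is at most the minimum value $\mu$ of the star problem, and $\mu\le c(N)$. We can therefore compute a feasible solution of value at most $\mu+\zeta c(N)$.

For $\theta$ uniform in $(0,1]$, let $P_\theta=\{K:u_K<\theta\}$. A set $K$ is outside $P_\theta$ with probability at most $u_K$. A set $T$ is split by a member of $P_\theta$ only if $z_T>1-\theta$, which has probability at most $z_T$. Hence some $\theta$ gives $\mathrm{val}(P_\theta)\le\mu+\zeta c(N)$.

To find it, compute for every $T$ the least $u_K$ among the sets that split it. Sorting and prefix sums then give the values of all the sets $P_\theta$. □

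**Theorem 3.** *There is a deterministic $(2+\epsilon)$-approximation algorithm for the PCGSF problem with $\tilde O(s)$ work and $\tilde O(1)$ depth.*

*Proof.* Run Algorithm 3 with Lemma 8 in place of $Star$. The analysis in Section 3 uses only the error bound of $Star$, which was the only randomized step. Each remaining evaluation of $\pi$ asks which sets $T_i$ meet more than one part of a given partition. This, as well as the deletion of split sets, is done by sorting with $\tilde O(s)$ work and $\tilde O(1)$ depth. □

In particular, the prize collecting Steiner forest and Steiner tree problems have $(2+\epsilon)$-approximations in NC for every fixed $\epsilon$.

## 5 Concluding Remarks

- Our results lose $\epsilon$ in the ratio compared with the sequential algorithms of [1,3]. The gain is in depth, rounds, queries, and work. The exponents hidden by $\tilde O$ are large, and we have not tried to optimize them.
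- Randomness is used only in the sweeps of Section 2. We do not know whether a deterministic algorithm can achieve a constant ratio for general submodular penalties with polynomially many queries in polylogarithmically many rounds.
- Steiner forest has sequential approximations below 2 [4,10]. It would be interesting to reach such a ratio with nearly linear work and polylogarithmic depth, even without penalties.

## References

1. Ahmadi, A., Gholami, I., Hajiaghayi, M., Jabbarzade, P., Mahdavi, M.: 2-approximation for prize-collecting Steiner forest. In: SODA (2024)
2. Ahmadi, A., Gholami, I., Hajiaghayi, M., Jabbarzade, P., Mahdavi, M.: Prize-collecting Steiner tree: A 1.79 approximation. In: STOC (2024)
3. Ahmadi, A., Gholami, I., Hajiaghayi, M., Jabbarzade, P., Mahdavi, M.: Prize-collecting forest with submodular penalties: Improved approximation. arXiv:2504.15445 (2025)
4. Ahmadi, A., Gholami, I., Hajiaghayi, M., Jabbarzade, P., Mahdavi, M.: Breaking a long-standing barrier: $2-\varepsilon$ approximation for Steiner forest. In: FOCS (2025)
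5. Axelrod, B., Liu, Y.P., Sidford, A.: Near-optimal approximate discrete and continuous submodular function minimization. In: SODA (2020)
6. Bar-Yehuda, R.: One for the price of two: a unified approach for approximating covering problems. Algorithmica 27(2), 131–144 (2000)
7. Chakrabarty, D., Chen, Y., Khanna, S.: A polynomial lower bound on the number of rounds for parallel submodular function minimization. In: FOCS (2021)
8. Coupette, C., Montaseri, A., Lenzen, C.: Model-agnostic approximation of constrained forest problems. arXiv preprint (2024)
9. Goemans, M.X., Williamson, D.P.: A general approximation technique for constrained forest problems. SIAM Journal on Computing 24(2), 296–317 (1995)
10. Gupta, A., Traub, V.: Steiner forest: A simplified better-than-2 approximation. arXiv:2511.18460 (2025)
11. Gutner, S.: Elementary approximation algorithms for prize collecting Steiner tree problems. In: COCOA 2008, LNCS 5165, pp. 246–254 (2008)
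12. Hajiaghayi, M., Jain, K.: The prize-collecting generalized Steiner tree problem via a new approach of primal-dual schema. In: SODA, pp. 631–640 (2006)
13. JáJá, J.: An Introduction to Parallel Algorithms. Addison-Wesley (1992)
14. Koufogiannakis, C., Young, N.E.: Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. Algorithmica 66(1), 113–152 (2013)
15. Lenzen, C., Patt-Shamir, B.: Improved distributed Steiner forest construction. In: PODC (2014)
16. Li, J.: Faster parallel algorithm for approximate shortest path. In: STOC (2020)
17. Luby, M., Nisan, N.: A parallel approximation algorithm for positive linear programming. In: STOC, pp. 448–457 (1993)
18. Pitt, L.: A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University (1985)
19. Rozhoň, V., Grunau, C., Haeupler, B., Zuzic, G., Li, J.: Undirected $(1+\varepsilon)$-shortest paths via minor-aggregates: Near-optimal deterministic parallel and distributed algorithms. In: STOC (2022)
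20. Sharma, Y., Swamy, C., Williamson, D.P.: Approximation algorithms for prize-collecting forest problems with submodular penalty functions. In: SODA, pp. 1275–1284 (2007)
21. Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: ICML (2003)
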